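# Classifier–Generator Agreement on Unlabeled Data Improves the Minimax Rate of Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional class probability can be described by a classifier, or by a generator that turns noise into labels. Wang et al. (2023) proposed using unlabeled data to make the two descriptions agree, but their error bounds show no advantage over supervised learning. We prove that agreement gives a polynomial advantage under their smoothness conditions. Consider two classes, a bounded predictor density on $[0,1]^d$, a class probability of smoothness $\alpha>1$ and a generator of smoothness $\beta>\alpha$. When the predictor and noise dimensions are large enough, the supervised minimax rate is $n^{-\beta/(3\beta+d-1)}$, up to logarithms. Polynomially many unlabeled observations improve it to $n^{-\beta/(3\beta+d-a)}$ for an explicit $a>1$. The improved exponent is optimal if $\alpha\le2$. It is also optimal for every $\alpha$ once $\beta$ is large, and then $a=\lceil\alpha\rceil$. No cluster or manifold assumption is made. If either smoothness condition is removed, even exact knowledge of the predictor distribution leaves the exponent unchanged.

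**Keywords:** Conditional generator, metric entropy, minimax rate, semi-supervised learning, unlabeled data.

## 1 Introduction

Predictors are often cheap to record and expensive to label. A basic question in semi-supervised learning is therefore which assumptions allow unlabeled observations to reduce the number of labels needed.

Most positive answers in nonparametric models assume that the labels follow the geometry of the predictor distribution. Examples are the cluster assumption (Rigollet, 2007; Singh et al., 2008; Tan and Zang, 2026), smoothness along an unknown manifold (Niyogi, 2013), and smoothness in a density-sensitive metric (Azizyan et al., 2013). Lafferty and Wasserman (2007) and Ben-David et al. (2008) exhibited natural models in which unlabeled data do not improve the rate. Darnstädt et al. (2013) and Golovnev et al. (2019) found gains for special concept classes, and Dughmi and Pour (2026) studied guarantees that hold marginal by marginal. Göpfert et al. (2019) argued that a convincing gain should be a change of minimax rate, on a model that does not vary with the sample size, obtained from finitely many unlabeled points. They constructed special models with this property.

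Another approach asks two predictors to agree on unlabeled data, as in co-training (Blum and Mitchell, 1998; Balcan and Blum, 2010) and co-regularization (Rosenberg and Bartlett, 2007). Building on Zhou et al. (2022), Wang et al. (2023) took the two predictors to be a classifier and the mean of a conditional generator. Their method, generative semi-supervised classification (GSSC), needs no split of the features. They assumed that the classifier and the generator are Hölder smooth and that the generator satisfies a margin condition. Their bound is governed by the least favorable smoothness index, and the unlabeled sample enters only through an extra error term. Related work on conditional distributions treats supervised minimax rates (Tang and Yang, 2025) and semi-supervised gains from a low-dimensional representation (Liu et al., 2026). To our knowledge, it has remained open whether classifier–generator agreement can outperform supervised learning.

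We show that it can. The main results are the following.

1. Under the smoothness conditions of Wang et al. (2023), in sufficiently high dimension, an estimator based on their agreement loss is polynomially faster than every supervised estimator. The gain meets the requirements of Göpfert et al. (2019).

2. We determine the supervised minimax exponent. We also determine the semi-supervised exponent whenever $\alpha\le2$ or $\beta$ is large relative to $\alpha$.

3. The gain requires both descriptions. With only a smooth classifier, or only a smooth generator, unlabeled data do not change the exponent.

Section 2 introduces the objective functions and Section 3 the estimator. Section 4 contains the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Semi-supervised classification by agreement

Let $X\in[0,1]^d$ have distribution $P$, let $Y\in\{0,1\}$, and put $S^\star(x)=\mathbb P(Y=1\mid X=x)$. We observe $n$ independent copies of $(X,Y)$ and, independently, $N$ copies of $X$. The empirical distribution of the unlabeled sample is $P_N$. For a set $T$ in Euclidean space, $|T|$ is its volume.

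### 2.1 Two descriptions of the class probability

Let $\eta$ be uniform on $[0,1]^m$ and independent of $X$. A score $h(\eta,x)$ defines the generator $1\{h(\eta,x)>0\}$, whose mean is
$$g_h(x)=\mathbb P_\eta\{h(\eta,x)>0\}.$$

Write $C^s(\mathcal Z,B)$ for the Hölder ball of Wang et al. (2023). If $q$ is the largest integer strictly below $s$, its members have partial derivatives up to order $q$ bounded by $B$, and those of order $q$ are $(s-q)$-Hölder with constant $B$. For $B\ge1$, set
$$\mathcal S=\{S\in C^\alpha([0,1]^d,B):0\le S\le1\},\qquad \mathcal H=C^\beta([0,1]^{m+d},B).$$

### 2.2 Objective function for unlabeled data

The agreement loss of GSSC, with the generator mean computed exactly, is a multiple of $\int(S-g_h)^2\,dP_N$. We use it as a constraint.

Fix an accuracy $\epsilon>0$ and a probability measure $\nu$. Call $h\in\mathcal H$ *$\nu$-regular* if
$$\int\mathbb P_\eta\{|h(\eta,x)|\le u\}\,d\nu(x)\le6Bu\qquad\text{for all }u\ge\epsilon.\tag{1}$$
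The *agreement set* is
$$\mathcal V(\nu)=\Big\{S\in\mathcal S:\ \int(S-g_h)^2\,d\nu=0\text{ for some $\nu$-regular }h\Big\}.\tag{2}$$

### 2.3 Objective function for labeled data

We use the minimum distance criterion of Yatracos (1985). Given a set $\Omega\subset[0,1]^d$ and a finite family $\mathcal F$ of $[0,1]$-valued functions, define
$$\hat f_{\mathcal F,\Omega}\in\arg\min_{f\in\mathcal F}\ \max_{f_1,f_2\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\{Y_i-f(X_i)\}\,1\{X_i\in\Omega,\ f_1(X_i)>f_2(X_i)\}\Big|.\tag{3}$$

## 3 Implementation

Let $\mathcal Q_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $\delta_j=2^{-j}$, and put $t_j=\delta_j^\beta$. We take $\epsilon=t_J$ for an integer $J$ and write $\ell=\log(1/\epsilon)$. Fix an $\epsilon$-net $\mathcal S_\epsilon\subset\mathcal S$ in the supremum norm with $\log\#\mathcal S_\epsilon\le C\epsilon^{-d/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

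**Algorithm 1.** *Require:* the two samples, the accuracy $\epsilon$, and the constant $C_0$ of Lemma 3.

1. Form the agreement set $\mathcal V(P_N)$.
2. For $i\ge0$, put $\mu_i=2^i\epsilon$. Let $\Omega_i$ be the union of the cubes $Q\in\mathcal Q_J$ with $\mu_i\le P_N(Q)/|Q|<2\mu_i$.
3. For each nonempty $\Omega_i$, find a smallest nonempty $\mathcal F_i\subset\mathcal S_\epsilon$ such that every $S\in\mathcal V(P_N)$ satisfies $\min_{f\in\mathcal F_i}\int_{\Omega_i}|S-f|\,dP_N\le C_0\epsilon\ell$.
4. Set $\hat S=\hat f_{\mathcal F_i,\Omega_i}$ on each $\Omega_i$, and $\hat S=1/2$ elsewhere.

Only the last step uses labels. Learning from a cover adapted to the marginal goes back to Benedek and Itai (1991). The work lies in showing that agreement makes this cover small.

## 4 Theoretical results

### 4.1 Conditions

We impose the following conditions.

- **(C0)** $P$ has a density bounded above by $B$.
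- **(C1)** $1/4\le S^\star\le3/4$, $P$-almost surely.
- **(C2)** $S^\star=S$ $P$-almost surely, for some $S\in\mathcal S$.
- **(C3)** $S^\star=g_h$ $P$-almost surely, for some $h\in\mathcal H$ with $\mathbb P\{|h(\eta,X)|\le u\}\le Bu$ for all $u>0$.

Conditions (C1)–(C3) are the two-class versions of the conditions with the same names in Wang et al. (2023). Their predictor domain $\mathcal X\subset[0,1]^d$ is here unknown, and their margin exponent is $r=1$. No larger exponent is compatible with (C1): a Lipschitz function that is positive on a fixed fraction of the noise cube, and nonpositive on another, is within $u$ of zero on a set of volume at least of order $u$. Their condition on the discriminator is not needed.

Define the minimax risk
$$\mathcal R(n,N)=\inf_{\hat S}\sup\ \mathbb E\int|\hat S-S^\star|\,dP,$$
where the supremum is over all distributions satisfying (C0)–(C3). The value $N=\infty$ means that $P$ is known. Let $\mathcal R_S$ be the same quantity with (C3) dropped, and $\mathcal R_G$ the same with (C2) dropped.

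This loss is half the $L_1$ distance between the laws of $(X,Y)$ and $(X,1\{\eta_1\le\hat S(X)\})$, so it also measures the error of a generator. The excess misclassification risk of $1\{\hat S>1/2\}$ is at most twice the loss. We prove the lower bounds for excess misclassification risk, so all results hold for that risk too.

Throughout, $n\ge3$ and
$$1<\alpha<\beta,\qquad d\ge2\beta+1.$$
Constants $c,C>0$ depend only on $\alpha,\beta,d,m,B$. The upper bounds hold for every $m$. The lower bounds require one more condition.

- **(L)** $m\ge1+(\lceil\alpha\rceil+1)(\beta+2)$, and $B$ exceeds a constant $B_0(\alpha,\beta,d)$.

### 4.2 Non-asymptotic error bounds

Put
$$\kappa(a)=1+\frac{d-a}{\beta},\qquad \psi_n(a)=n^{-1/\{2+\kappa(a)\}}=n^{-\beta/(3\beta+d-a)}.$$
With minima over integers, define
$$a_-=\min_{1\le i\le\lceil\alpha\rceil}\Big\{i+\frac\beta i\Big(1-\frac i\alpha\Big)_+\Big\},\qquad a_+=\min_{1\le i\le\lceil\alpha\rceil}\Big\{i+\beta\Big(1-\frac i\alpha\Big)_+\Big\}.$$
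Every term exceeds one, and the term $i=1$ is below $\beta$. Thus $1<a_-\le a_+<\beta$.

**Theorem 1.** *Suppose that (C0), (C2) and (C3) hold and $N\ge3$. Let*
$$\epsilon_0=\psi_n(a_-)+(N^{-1}\log N)^{\alpha/(\alpha+d)}.$$
*Run Algorithm 1 with the smallest $t_J\ge\min(1,\epsilon_0)$ as accuracy. Then*
$$\mathbb E\int|\hat S-S^\star|\,dP\le C\epsilon_0(\log n)^4.$$

The next theorem limits what any amount of unlabeled data can achieve.

**Theorem 2.** *Under (L), $\mathcal R(n,\infty)\ge c\,\psi_n(a_+)/\log n$.*

With too few unlabeled observations, smoothness of the classifier does not improve the rate available from the generator alone.

**Theorem 3.** *We have $\mathcal R(n,0)\le\mathcal R_G(n,0)\le C\psi_n(1)\log n$. If (L) holds and $d/\alpha>\kappa(1)$, then for every finite $N\ge0$,*
$$\mathcal R(n,N)\ge c\min\Big\{\psi_n(1),\ (n+N)^{-2/\{\kappa(1)+d/\alpha\}}\Big\}.$$

Together these give the main result.

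**Corollary 1.** *Suppose that (L) holds and $d/\alpha\ge5+(d-1)/\beta$. If $N\ge n^{(1+d/\alpha)/\{2+\kappa(a_-)\}}\log n$, then*
$$c\,\psi_n(1)\le\mathcal R(n,0)\le C\psi_n(1)\log n,$$
$$c\,\psi_n(a_+)/\log n\le\mathcal R(n,N)\le C\psi_n(a_-)(\log n)^4.$$
*In particular, $\mathcal R(n,N)/\mathcal R(n,0)$ tends to zero polynomially fast. The semi-supervised exponent is exact in the following cases.*

*(i) If $\alpha\le2$, then $a_-=a_+=\min\{2,\,1+\beta-\beta/\alpha\}$.*

*(ii) If $k=\lceil\alpha\rceil$ and $\beta\ge\alpha(k-1)/(\alpha-k+1)$, then $a_-=a_+=k$.*

In case (ii), each derivative of the classifier beyond the first removes one dimension from the rate, provided that enough unlabeled data are available. For example, let $\alpha=2$, $\beta=3$ and $d\ge28$. Up to logarithms, unlabeled data reduce the number of labels needed for error $\epsilon$ by a factor of exactly $\epsilon^{-1/3}$.

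Neither description produces such a gain by itself.

**Theorem 4.** *Under (L), for every $0\le N\le\infty$,*
$$c\,n^{-\alpha/(2\alpha+d)}\le\mathcal R_S(n,N)\le Cn^{-\alpha/(2\alpha+d)},\qquad c\,\psi_n(1)\le\mathcal R_G(n,N)\le C\psi_n(1)\log n.$$

The first pair of bounds is classical (Yang, 1999). Table 1 collects the results.

*Table 1: Minimax rates, up to logarithms, in case (ii) of Corollary 1.*

| Smoothness assumed for | Supervised | Semi-supervised |
|---|---|---|
| Classifier only | $n^{-\alpha/(2\alpha+d)}$ | $n^{-\alpha/(2\alpha+d)}$ |
| Generator only | $n^{-\beta/(3\beta+d-1)}$ | $n^{-\beta/(3\beta+d-1)}$ |
| Both | $n^{-\beta/(3\beta+d-1)}$ | $n^{-\beta/(3\beta+d-\lceil\alpha\rceil)}$ |

### 4.3 Error decomposition

We first describe the mechanism informally. At accuracy $\epsilon$, a generator can adjust the class probability separately on thin plates of thickness $\epsilon$ and width $\epsilon^{1/\beta}$. A classifier can adjust it separately on cubes of the intermediate side $\epsilon^{1/\alpha}$. A function with both descriptions has less freedom than either allows, since each cube ties together the plates that cross it. The ties hold only where $P$ has mass, and the unlabeled sample reveals where that is.

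We now make this precise. We may assume that $\epsilon$ is below a small constant, since otherwise the upper bounds are trivial. The first lemma separates approximation error from stochastic error.

**Lemma 1.** *If $\mathcal F$ and $\Omega$ are fixed and $\Lambda=\log(2\#\mathcal F)$, then*
$$\mathbb E\int_\Omega|\hat f_{\mathcal F,\Omega}-S^\star|\,dP\le5\min_{f\in\mathcal F}\int_\Omega|f-S^\star|\,dP+C\sqrt{\frac{P(\Omega)\Lambda}{n}}+\frac{C\Lambda}n.$$

Next we decompose a generator across scales. For $h\in\mathcal H$ and $Q\in\mathcal Q_j$, $0\le j\le J$, take the Taylor polynomial of $h(\eta,\cdot)$ at the center of $Q$, of the largest degree strictly below $\beta$. Round its monomial coefficients to multiples of $\epsilon$ and call the result $p_{\eta,Q}$. Its coefficients are bounded by $C$, and
$$|h(\eta,\cdot)-p_{\eta,Q}|\le Ct_j\quad\text{on }Q.$$
With $Q'$ the parent of $Q$, define
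$$\Delta_{\eta,Q}=1_Q\big(1\{p_{\eta,Q}>0\}-1\{p_{\eta,Q'}>0\}\big),$$
omitting the second indicator when $j=0$. For a large constant $C_1$, this function vanishes outside
$$T_{\eta,Q}=\{x\in Q:|p_{\eta,Q}(x)|\le C_1t_j\},$$
and $T_{\eta,Q}=[0,1]^d$ when $j=0$. On $T_{\eta,Q}$ we have $|h(\eta,\cdot)|\le Ct_j$.

As $h$, $\eta$ and $Q$ vary, these functions form a family $\mathcal A$ and these sets form a family $\mathcal T$. Each family has at most $\epsilon^{-C}$ members. If $h$ is $\nu$-regular and $w_Q=\mathbb E_\eta\,\nu(T_{\eta,Q})$, then telescoping and (1) give
$$\Big\|g_h-\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}\mathbb E_\eta\Delta_{\eta,Q}\Big\|_{L_1(\nu)}\le C\epsilon,\qquad\sum_{Q\in\mathcal Q_j}w_Q\le Ct_j.\tag{4}$$

**Lemma 2.** *There is a family $\mathcal G_\epsilon$ of $[0,1]$-valued functions, with $\log\#\mathcal G_\epsilon\le C\ell^2\epsilon^{-\kappa(1)}$, such that for every $\nu$ and every $\nu$-regular $h$,*
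$$\min_{f\in\mathcal G_\epsilon}\|g_h-f\|_{L_1(\nu)}\le C\epsilon\ell.$$

Let $\tau$ be the largest power of $1/2$ not exceeding $\epsilon^{1/\alpha}$. Dyadic cubes of side $\tau$ are called *small cubes*. Since $\alpha<\beta$, the ratio $\tau/\delta_J$ tends to zero with $\epsilon$. The main estimate shows that agreement lowers the entropy exponent from $\kappa(1)$ to $\kappa(a_-)$.

**Lemma 3.** *Suppose that, for a constant $C_2$,*
$$\nu(T\cap R)\le C_2\big(|T\cap R|+\epsilon\tau^d\big)\quad\text{for all }T\in\mathcal T\text{ and all small cubes }R.\tag{5}$$
*Let $\Omega$ be a nonempty union of cubes $Q\in\mathcal Q_J$, each with $\nu(Q)\ge\mu|Q|$, where $\mu>0$. Then there is a nonempty $\mathcal F\subset\mathcal S_\epsilon$ such that*
$$\log(2\#\mathcal F)\le C\ell^3\epsilon^{-\kappa(a_-)}/\mu,\qquad \min_{f\in\mathcal F}\int_\Omega|S-f|\,d\nu\le C_0\epsilon\ell\quad\text{for all }S\in\mathcal V(\nu).$$
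*The constants $C$ and $C_0$ may also depend on $C_2$.*

The proofs of Lemmas 2 and 3 apply Maurey's sampling argument (Pisier, 1981) at each scale, in the manner of multilevel Monte Carlo (Heinrich, 2001; Giles, 2008).

## 5 Conclusions

Agreement between a classifier and a generator on unlabeled data can improve the minimax rate. This happens in a model that assumes only smoothness, a margin condition and a bounded density.

The unknown support is essential to the separation. If the density is also bounded below on the whole cube, then $S=g_h$ almost everywhere, and agreement can be checked at artificial points. The distributions behind Theorem 3 have supports with fine structure that the labeled sample cannot resolve.

Several questions remain. We have treated two classes. Algorithm 1 is not computationally efficient, and we do not claim that neural network training of GSSC attains its rate. The exact semi-supervised exponent is open when $a_-<a_+$. Theorems 1 and 3 show that a polynomial number of unlabeled observations is sufficient and necessary for the gain, but the two powers differ.

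## Appendix A: Upper bounds

### A.1 Proof of Lemma 1

Let $Z$ be the largest absolute difference between an average in (3) and its expectation. There are at most $(\#\mathcal F)^3$ averages. Their summands are bounded by one and have variance at most $P(\Omega)$. Bernstein's inequality and a union bound give
$$\mathbb EZ\le C\sqrt{P(\Omega)\Lambda/n}+C\Lambda/n.$$

Let $f_0$ attain the minimum in the lemma, with value $e_0$, and write $\hat f=\hat f_{\mathcal F,\Omega}$. The criterion (3) is at most $e_0+Z$ at $f_0$, and hence at $\hat f$. Every set $E=\Omega\cap\{f_1>f_2\}$ therefore satisfies
$$\Big|\int_E(\hat f-f_0)\,dP\Big|\le2e_0+2Z.$$
Taking $(f_1,f_2)=(\hat f,f_0)$ and $(f_0,\hat f)$ gives $\int_\Omega|\hat f-f_0|\,dP\le4e_0+4Z$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

For $Q\in\mathcal Q_j$ with $\nu(Q)>0$, replace $\mathbb E_\eta\Delta_{\eta,Q}$ in (4) by an average over
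$$M_Q=\lceil\nu(Q)\,t_j\delta_j^{-d}\epsilon^{-2}\rceil$$
independent draws of $\eta$. By the Cauchy–Schwarz inequality, the expected $L_1(\nu)$ error is at most
$$\{\nu(Q)w_Q/M_Q\}^{1/2}\le\epsilon(\delta_j^dw_Q/t_j)^{1/2}.$$
Another application of that inequality, with (4), gives
$$\sum_{Q\in\mathcal Q_j}(\delta_j^dw_Q/t_j)^{1/2}\le C.\tag{6}$$
The total expected error is thus at most $C\epsilon\ell$.

If $\Delta_{\eta,Q}\not\equiv0$, then $|h(\eta,\cdot)|\le C\delta_j$ throughout $Q$, because $h$ is Lipschitz. By (1),
$$\sum_{Q\in\mathcal Q_j}\nu(Q)\,\mathbb P_\eta(\Delta_{\eta,Q}\not\equiv0)\le C\delta_j.$$
The expected number of nonzero terms at level $j$ is therefore at most
$$\delta_j^{-d}+C\delta_j^{\beta+1-d}\epsilon^{-2}\le C\epsilon^{-\kappa(1)}.$$

By Markov's inequality, some realization has error at most $C\epsilon\ell$ and at most $C\ell\epsilon^{-\kappa(1)}$ nonzero terms. Each term is $\Delta/M$ with $\Delta\in\mathcal A$ and an integer $M\le\epsilon^{-C}$. Let $\mathcal G_\epsilon$ consist of all sums of at most that many such terms, truncated to $[0,1]$. ∎

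### A.3 Proof of Lemma 3

**Step 1: the part of a small cube that a generator can change.** For $Q\in\mathcal Q_j$, put
$$H_{\eta,Q}=t_j+\sup_Q|p_{\eta,Q}|,\qquad\Theta_j=\max\Big\{t_j,\ \max_{1\le i<\beta}\delta_j^i\min\big(1,t_j^{1/i}/\tau\big)\Big\},$$
where $i$ is an integer. We claim that every small cube $R\subset Q$ satisfies
$$|T_{\eta,Q}\cap R|\le C\tau^d\,\Theta_j/H_{\eta,Q}.\tag{7}$$

Drop the subscripts $\eta,Q$. We may assume that there is a point $x_0\in T\cap R$. Let $b_i=\max_{|v|=1}|\partial_v^ip(x_0)|$, which is at most $C$, and choose $i\ge1$ to maximize $b_i\delta_j^i$. Taylor expansion at $x_0$ gives $H\le C(t_j+b_i\delta_j^i)$. If $b_i\delta_j^i\le t_j$, then $H\le C\Theta_j$ and (7) is trivial.

Otherwise $H\le Cb_i\delta_j^i$. Let $v$ attain $b_i$. By the choice of $i$, for $x\in R$,
$$|\partial_v^ip(x)-\partial_v^ip(x_0)|\le C\sum_{l>i}b_l\tau^{l-i}\le Cb_i\tau/\delta_j\le b_i/2.$$
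We use the one-dimensional sublevel estimate: if $|\phi^{(i)}|\ge b$ on an interval, then the subset on which $|\phi|\le u$ has length at most $C_i(u/b)^{1/i}$ (see Carbery et al., 1999). Applying it on lines parallel to $v$ gives
$$|T\cap R|\le C\tau^d\min\{1,(t_j/b_i)^{1/i}/\tau\}.$$
Multiplying by $H\le Cb_i\delta_j^i$ and using $b_i\le C$ proves (7).

Let $\theta_{\eta,Q}$ be $\min(1,\Theta_j/H_{\eta,Q})$, rounded up to a power of $1/2$. Then $\theta_{\eta,Q}\ge c\epsilon$, so (5) and (7) imply
$$\nu(T_{\eta,Q}\cap R)\le C\tau^d\theta_{\eta,Q}.\tag{8}$$
Also, $H_{\eta,Q}\ge c\{t_j+|h(\eta,x)|\}$ for all $x\in Q$. If $h$ is $\nu$-regular, summing (1) over dyadic ranges of $|h|$ gives
$$\sum_{Q\in\mathcal Q_j}\nu(Q)\,\mathbb E_\eta\theta_{\eta,Q}\le C\Theta_j\int\mathbb E_\eta\frac1{t_j+|h(\eta,x)|}\,d\nu(x)\le C\ell\,\Theta_j.\tag{9}$$

The powers of $\delta_j$ in $\Theta_j$ are $\beta$, $i$ and $i+\beta/i$, all at most $\beta+1$. Hence $\Theta_j\le(\delta_j/\delta_J)^{\beta+1}\Theta_J$. Since $\tau\asymp\delta_J^{\beta/\alpha}$, we have $\Theta_J\le C\delta_J^{a_-}$. Using $d\ge2\beta+1$, we obtain
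$$t_j\delta_j^{-d}\epsilon^{-2}\Theta_j\le C\epsilon^{-\kappa(a_-)},\qquad0\le j\le J.\tag{10}$$

**Step 2: a projection that nearly fixes every classifier.** In the rest of the proof, $\|\cdot\|$ is the norm of $L_1(\nu|_\Omega)$. On a small cube $R\subset\Omega$, the polynomials of degree below $\alpha$ form a subspace of $L_1(\nu|_R)$ of dimension at most $C$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Lindenstrauss and Tzafriri, 1977, Proposition 1.c.3). Take such a basis $e_{R,i}$. By the Hahn–Banach theorem, its coordinate functionals are represented by functions $u_{R,i}$ on $R$ with $|u_{R,i}|\le1$. Define
$$\Pi f=\sum_{R\subset\Omega}\sum_ie_{R,i}\int_Rfu_{R,i}\,d\nu.$$
This operator depends only on $\nu$ and $\Omega$. It fixes piecewise polynomials of degree below $\alpha$, and
$$\|\Pi f\|\le\sum_{R,i}\Big|\int_Rfu_{R,i}\,d\nu\Big|\le C\|f\|.\tag{11}$$
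Taylor's theorem gives $\|S-\Pi S\|\le C\tau^\alpha\le C\epsilon$ for every $S\in\mathcal S$.

Now let $S\in\mathcal V(\nu)$, with $h$ as in (2). Then $\Pi S=\Pi g_h$, so (4) yields
$$\Big\|S-\Pi\sum_{j,Q}\mathbb E_\eta\Delta_{\eta,Q}\Big\|\le C\epsilon.\tag{12}$$

**Step 3: sparse approximation after projection.** For $Q\in\mathcal Q_j$ meeting $\Omega$, put
$$V_Q=|Q\cap\Omega|\le\nu(Q)/\mu,\qquad M_Q=\lceil V_Qt_j\delta_j^{-d}\epsilon^{-2}\rceil.$$
Draw $M_Q$ independent copies of $\eta$, and retain each independently with probability $\theta_{\eta,Q}$. Let $F_Q$ be the sum of $\Delta_{\eta,Q}/(M_Q\theta_{\eta,Q})$ over the retained draws. Then $\mathbb EF_Q=\mathbb E_\eta\Delta_{\eta,Q}$. By (8),
$$\operatorname{Var}\Big(\int_RF_Qu_{R,i}\,d\nu\Big)\le\frac1{M_Q}\mathbb E_\eta\frac{\nu(T_{\eta,Q}\cap R)^2}{\theta_{\eta,Q}}\le\frac{C\tau^d}{M_Q}\mathbb E_\eta\,\nu(T_{\eta,Q}\cap R).$$
There are $V_Q\tau^{-d}$ small cubes in $Q\cap\Omega$. By (11) and the Cauchy–Schwarz inequality,
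$$\mathbb E\|\Pi(F_Q-\mathbb EF_Q)\|\le C(V_Qw_Q/M_Q)^{1/2}\le C\epsilon(\delta_j^dw_Q/t_j)^{1/2}.$$
With (6) and (12), this gives $\mathbb E\|S-\Pi\sum_{j,Q}F_Q\|\le C\epsilon\ell$.

Condition (5) with $T=[0,1]^d$ shows that $\mu\le C$. By (9), (10) and $a_-<\beta$, the expected number of retained draws at level $j$ is at most
$$\delta_j^{-d}+C\mu^{-1}t_j\delta_j^{-d}\epsilon^{-2}\ell\,\Theta_j\le C\ell\epsilon^{-\kappa(a_-)}/\mu.$$
Some realization therefore has error at most $C\epsilon\ell$ and at most $C\ell^2\epsilon^{-\kappa(a_-)}/\mu$ terms in all. Each term belongs to a fixed family of at most $\epsilon^{-C}$ functions.

Thus $\mathcal V(\nu)$ is covered by at most $\exp\{C\ell^3\epsilon^{-\kappa(a_-)}/\mu\}$ balls of radius $C\epsilon\ell$. From each ball that meets $\mathcal V(\nu)$, choose a member of $\mathcal V(\nu)$ and replace it by a nearest element of $\mathcal S_\epsilon$. These elements form $\mathcal F$. If $\mathcal V(\nu)$ is empty, any singleton will do. ∎

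### A.4 Proof of Theorem 1

The choice of $\epsilon$ ensures $n\ge\epsilon^{-2-\kappa(a_-)}$ and $N\ge\ell\epsilon^{-1-d/\alpha}$. Take the version of $S^\star$ in $\mathcal S$, and let $h$ be as in (C3).

For any $M$ functions with values in $[0,1]$, Bernstein's inequality shows that, with probability at least $1-\epsilon$, all of them satisfy
$$P_Nf\le2Pf+\frac{C\log(2M/\epsilon)}N,\qquad Pf\le2P_Nf+\frac{C\log(2M/\epsilon)}N.$$
We apply this to three families.

First, take the functions $x\mapsto\mathbb P_\eta\{|h(\eta,x)|\le2^i\epsilon\}$ with $i\ge0$ and $2^i\epsilon\le1$. Their $P_N$-means are at most $3B2^i\epsilon$, so $h$ is $P_N$-regular. Almost surely $S^\star=g_h$ at all unlabeled points. Hence $S^\star\in\mathcal V(P_N)$.

Second, take the indicators of the at most $\epsilon^{-C}$ sets $T\cap R$ in (5). Condition (C0) and $\ell/N\le C\epsilon\tau^d$ give (5) for $\nu=P_N$. This fixes $C_2$, and with it $C_0$.

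Third, take the functions $1_\Omega$ and $|f-f'|1_\Omega$, where $f,f'\in\mathcal S_\epsilon$ and $\Omega$ is any union of cubes of $\mathcal Q_J$. Here $\log M\le C\epsilon^{-d/\alpha}$. For all such $\Omega$ and all $S,S'\in\mathcal S$, we obtain
$$P(\Omega)\le2P_N(\Omega)+C\epsilon,\qquad\int_\Omega|S-S'|\,dP\le2\int_\Omega|S-S'|\,dP_N+C\epsilon.\tag{13}$$

Condition on an unlabeled sample for which all three conclusions hold. The other samples contribute at most $3\epsilon$ to the risk. By (5), at most $C\ell$ of the sets $\Omega_i$ are nonempty. By (13), $P(\Omega_i)\le C\mu_i$, and the complement of their union has probability at most $C\epsilon$.

Lemma 3 gives $\log(2\#\mathcal F_i)\le C\ell^3\epsilon^{-\kappa(a_-)}/\mu_i$. By (13), some member of $\mathcal F_i$ is within $C\epsilon\ell$ of $S^\star$ in $L_1(P|_{\Omega_i})$. Since $\mu_i\ge\epsilon$, Lemma 1 bounds the expected error on $\Omega_i$ by
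$$C\epsilon\ell+C\big(\ell^3\epsilon^{-\kappa(a_-)}/n\big)^{1/2}+C\ell^3\epsilon^{-1-\kappa(a_-)}/n\le C\epsilon\ell^3.$$
Sum over $i$ and use $\ell\le\log n$. ∎

### A.5 Upper bounds in Theorems 3 and 4

Apply Lemma 1 with $\Omega=[0,1]^d$. Under (C3), use Lemma 2 with $\nu=P$, and take $\mathcal F=\mathcal G_\epsilon$ and $\epsilon\asymp\psi_n(1)$. Under (C2), take $\mathcal F=\mathcal S_\epsilon$ and $\epsilon\asymp n^{-\alpha/(2\alpha+d)}$. Neither estimator uses unlabeled data. ∎

## Appendix B: Lower bounds

For a cube $R$, let $R^\circ$ be the concentric cube of half the side. Let $\chi_R$ be a rescaled copy of a fixed smooth $[0,1]$-valued function, equal to one on $R^\circ$ and supported in the interior of $R$. We use repeatedly that a sum of disjointly supported smooth bumps, of height at most $A$ and length scales at least $\delta\le1$, has $C^s$ norm at most $CA\delta^{-s}$.

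### B.1 A testing lemma

The following is a variant of Assouad's argument. Let $s$ be a uniformly random sign vector indexing distributions $(P_s,S_s)$ with $|S_s-1/2|\le A\le1/4$. Draw the two samples and a test point $X_0$ from the distribution indexed by $s$.

**Lemma 4.** *Let $\Xi$ be an auxiliary variable independent of $s$ and, given $s$ and the predictors, independent of the labels. Let $\mathcal E$ be an event determined by $\Xi$. Suppose that on $\mathcal E$ there is an involution $s\mapsto s'$, depending on $\Xi$, with the following properties given $\Xi$.*

1. *The predictors, including $X_0$, have the same joint law under $s$ and $s'$.*
2. *$S_s(X_0)-1/2=1/2-S_{s'}(X_0)\in\{-A,A\}$.*
3. *$S_s$ and $S_{s'}$ differ at no more than $n_\Xi$ labeled points.*

*If $A^2\,\mathbb E(n_\Xi\mid\mathcal E)\le1/44$, then every classifier has average excess risk at least $A\,\mathbb P(\mathcal E)/2$.*

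*Proof.* Condition on $\Xi$, on all predictors, and on the unordered pair $\{s,s'\}$. The two members of the pair are equally likely. The Kullback–Leibler divergence between their label distributions is at most $22A^2n_\Xi$. By Pinsker's inequality, any classifier disagrees with the Bayes rule at $X_0$ with probability at least $\{1-(11A^2n_\Xi)^{1/2}\}/2$. By Jensen's inequality, the mean of this bound on $\mathcal E$ is at least $1/4$. Each disagreement costs $2A$. ∎

### B.2 Generators with prescribed means

Let $m_0$ be the smallest even integer above $\beta$. Fix integers $1\le k\le\lceil\alpha\rceil$ and $L\ge1$, and a number $\gamma\in(0,1]$. Put
$$\rho=2^{-m_0L-2},\qquad t=\gamma\rho^k,$$
and let $\delta$ be the largest power of $1/2$ not exceeding $t^{1/\beta}$.

Write $x=(y,z)\in[0,1]^k\times[0,1]^{d-k}$. Let $v$ range over $\rho\mathbb Z^k\cap[0,1/4)^k$, and let $Z$ range over the dyadic cubes of side $\delta$ in $[0,1]^{d-k}$. Define
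$$U_v=v+[\rho/8,\rho/4]\times[0,\rho/(4k)]^{k-1},\qquad O=\{x:y_1\ge1/2\}.$$
Set $\lambda=1$ if $k=1$, and $\lambda=1/\log(1/\rho)$ otherwise.

**Lemma 5.** *Under (L), there is $A\asymp t$ such that every array of signs $\sigma=(\sigma_{v,Z})$ admits an $h_\sigma\in\mathcal H$ with the following properties.*

*(i) Almost everywhere, $g_{h_\sigma}=1/2+A\sigma_{v,Z}$ on $U_v\times Z^\circ$ and $g_{h_\sigma}=1/2$ on $O$.*

*(ii) The margin inequality in (C3) holds whenever the density of $P$ is at most $2$ on $O$ and at most $\lambda$ elsewhere.*

*Proof.* We use noise coordinates $(\eta_0,\xi,\omega)\in[0,1]\times[0,1]^{km_0}\times[0,1]^{m_0}$. Condition (L) provides enough of them. Constants in this proof depend only on $\alpha,\beta,d$.

**Step 1: a smooth map with many plateaus.** This is a finite version of the construction of Whitney (1935). Start from $[0,1]$. At stage $j$, replace each interval by its two end subintervals of length
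$$l_j=2^{-j}\prod_{i=1}^j\{1-(i+1)^{-2}\}\ge2^{-j-1}.$$
Distinct intervals of stage $j$ are at least $2^{-j}(j+1)^{-2}$ apart. There is therefore a smooth $u_j:[0,1]\to[0,1]$, equal to zero on the left subintervals and one on the right subintervals, with $C^\beta$ norm at most $C(2^jj^2)^\beta$. Since $m_0>\beta$, the function
$$\frac14\sum_{j=1}^L\sum_{i=1}^{m_0}2^{-m_0(j-1)-i}u_j(\xi_i)$$
has $C^\beta$ norm bounded independently of $L$. It is constant on each product of stage-$L$ intervals, and each value in $\rho\mathbb Z\cap[0,1/4)$ is taken on exactly one such product.

Using $k$ blocks of coordinates gives a map $b(\xi)\in[0,1/4]^k$ of bounded $C^\beta$ norm. It equals $v$ on a cube $E_v$. These cubes are disjoint and congruent, with side of order $\rho^{1/m_0}$ and volume of order $\rho^k$.

**Step 2: a polynomial that selects one box.** For $y=(y_1,y')\in\mathbb R^k$, let
$$\zeta(y)=\begin{cases}y_1,&k=1,\\ |y|^k,&k\text{ even},\\ y_1\{|y'|^{k-1}+(\rho/4)^{k-1}\},&k\ge3\text{ odd},\end{cases}\qquad t_*=2(\rho/4)^k.$$
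Then
$$y\in U_v\ \Longrightarrow\ \zeta(y-v)\in(0,t_*)\ \text{ and }\ \zeta(y-\tilde v)\notin[0,t_*]\text{ for all }\tilde v\ne v.\tag{14}$$
This is immediate for $k=1$. For even $k$, use $|y-v|^k\le e^{1/2}(\rho/4)^k$ and $|y-\tilde v|\ge3\rho/4$. For odd $k\ge3$, the first assertion follows from $|y'-v'|<\rho/4$. For the second, $\zeta(y-\tilde v)$ is negative if $\tilde v_1>v_1$, at least $4(\rho/4)^k$ if $\tilde v_1<v_1$, and at least $(\rho/8)(3\rho/4)^{k-1}>t_*$ if $\tilde v_1=v_1$. In all three cases, $\zeta(y-v)>t_*$ on $O$.

Let $P$ be as in (ii). For every $b\in[0,1/4]^k$ and every measurable function $q$,
$$P\{|\zeta(y-b)-q(z)|\le u\}\le Cu.\tag{15}$$
For $k=1$ or even $k$, this holds because $\zeta$ maps Lebesgue measure to a measure with bounded density. For odd $k\ge3$, integration in $y_1$ bounds the contribution from outside $O$ by
$$2\lambda u\int_{[-1,1]^{k-1}}\frac{dy'}{|y'|^{k-1}+(\rho/4)^{k-1}}\le Cu.$$
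On $O$ we have $y_1-b_1\ge1/4$, and we integrate in $y'$ instead, using the even case in dimension $k-1$.

**Step 3: two bumps in the noise space.** Let $\Psi(\omega)=|\omega|^{m_0}\chi(|\omega|^{m_0}/\gamma)$, where $\chi$ is a fixed smooth $[0,1]$-valued function equal to zero on $[0,1]$ and one on $[2,\infty)$. The difference between $\Psi$ and the polynomial $|\omega|^{m_0}$ is a bump of height of order $\gamma$ and scale $\gamma^{1/m_0}$. Hence $\Psi$ has bounded $C^\beta$ norm. It vanishes on the boxes
$$K_v=[3/4,1]\times E_v\times[0,\gamma^{1/m_0}/\sqrt{m_0}]^{m_0}.$$
These have a common volume of order $t$, and all their sides are at least $c\delta$.

On a unit cube of the same dimension, let $4a_0$ be the volume of the inscribed ball. Let $V(\eta)$ be the volume of the concentric ball whose boundary contains $\eta$. Choose a smooth nonincreasing $\varphi$, equal to one on $(-\infty,a_0]$ and zero on $[2a_0,\infty)$. Transport $\varphi(V-a_0)$ and $\varphi(V)$ affinely to $K_v$, extend them by zero, and call the results $\phi_v^+$ and $\phi_v^-$. Both are smooth, and
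$$|\{\phi_v^+>u\}|-|\{\phi_v^->u\}|=a_0|K_v|=:A\qquad\text{for all }0<u<1.\tag{16}$$

**Step 4: the score.** Let $C_\zeta$ bound $|\zeta|$ on $[-1,1]^k$, uniformly in $\rho$. Fix smooth functions $W\ge0$ and $0\le w\le1$ on $[1/2,1]$ such that

- $W=\eta_0-1/2$ and $w=0$ near $1/2$;
- $W\ge\eta_0-1/2+C_\zeta w$ on $[1/2,2/3]$;
- $w=1$ on $[2/3,1]$ and $W=0$ on $[3/4,1]$.

For $\eta_0\ge1/2$, define
$$F_\sigma(\eta,x)=W(\eta_0)+w(\eta_0)\{\Psi(\omega)-\gamma\zeta(y-b(\xi))\}+\gamma t_*\sum_{v,Z}\phi_v^{\sigma_{v,Z}}(\eta)\chi_Z(z).$$
Set $h_\sigma=F_\sigma$ there. For $\eta_0<1/2$, set
$$h_\sigma(\eta_0,\xi,\omega,x)=-F_{-\sigma}(1-\eta_0,\xi,\omega,x).$$
The two pieces join smoothly. The bumps in the last sum have height at most $Ct$ and scales at least $c\delta$, so $h_\sigma$ has bounded $C^\beta$ norm.

For (ii), it suffices by symmetry to treat $F_\sigma$. On $\eta_0\le2/3$ we have $F_\sigma\ge\eta_0-1/2$, so this part contributes at most $u$. On $\eta_0\ge2/3$, the event $|F_\sigma|\le u$ forces $|\omega|^{m_0}\le u+C\gamma$, which has probability at most $C(u+\gamma)$. Given $\eta$, the event has probability at most $C\min(1,u/\gamma)$ by (15). The product is at most $Cu$.

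The same argument shows that, for almost every $x$, the zero set of $F_{-\sigma}(\cdot,x)$ is null. For such $x$,
$$g_{h_\sigma}(x)=\tfrac12+|\{F_\sigma(\cdot,x)>0\}|-|\{F_{-\sigma}(\cdot,x)>0\}|.$$
The two functions differ only on the boxes $K_v$. On $K_v$, for $z\in Z$,
$$F_\sigma>0\iff\phi_v^{\sigma_{v,Z}}(\eta)\chi_Z(z)>\zeta(y-v)/t_*.$$
Now (14) and (16) give (i) on $U_v\times Z^\circ$. On $O$ the right side exceeds one, so the two volumes are equal. ∎

### B.3 Proof of Theorem 2 and of the lower bounds in Theorem 4

Let $P$ have density $\lambda$ on the boxes $U_v\times Z^\circ$, with its remaining mass spread uniformly over $O$. This distribution does not depend on $\sigma$, so it may be disclosed to the estimator. There are $D\asymp\rho^{-k}\delta^{-(d-k)}$ boxes. They have equal probabilities, with total of order $\lambda$.

Apply Lemma 4 with $s=\sigma$, letting $\Xi$ record the box, if any, that contains each predictor. Let $\mathcal E$ be the event that $X_0$ lies in a box, and let the involution reverse the sign of that box. Then $\mathbb E(n_\Xi\mid\mathcal E)\le n/D$. For small $t$, the excess risk is therefore at least $c\lambda t$ whenever $nt^2\le cD$.

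For Theorem 2, let $k$ attain the minimum defining $a_+$, and take $\gamma=\rho^{(\alpha-k)_+}$. Then
$$t=\rho^{\max(\alpha,k)},\qquad D\asymp t^{-\min(1,k/\alpha)-(d-k)/\beta}=t^{-\kappa(a_+)}.$$
Let $\chi_v$ be a bump of scale $\rho$ that equals one on $U_v$ and is supported within distance $\rho/4$ of it. By Lemma 5, the function
$$S_\sigma(x)=\tfrac12+A\sum_{v,Z}\sigma_{v,Z}\chi_v(y)\chi_Z(z)$$
equals $g_{h_\sigma}$ $P$-almost surely. It has bounded $C^\alpha$ norm, since $t\le C\min(\rho,\delta)^\alpha$. Thus (C0)–(C3) hold for small $t$. Choose the smallest $L$ for which $t\le c_0\psi_n(a_+)$, with $c_0$ small. This proves Theorem 2.

For $\mathcal R_G$, take $k=1$ and $\gamma=1$. Then $\lambda=1$ and $D\asymp t^{-\kappa(1)}$, and (C2) need not be checked. Choose the smallest $L$ for which $t\le c_0\psi_n(1)$.

For $\mathcal R_S$, take $P$ uniform and $S_s=1/2+\tau^\alpha\sum_Rs_R\chi_R$, where $R$ ranges over the dyadic cubes of side $\tau\asymp c_0n^{-1/(2\alpha+d)}$. Let $\Xi$ consist of all predictors, let $\mathcal E$ be the event that $X_0$ lies in some $R^\circ$, and reverse that $s_R$. Lemma 4 applies with $\mathbb E(n_\Xi\mid\mathcal E)\le n\tau^d$. ∎

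### B.4 Proof of the lower bound in Theorem 3

We choose a classifier and a generator independently at random, and put the predictor distribution where they happen to agree. Hiding the target in the support has a precedent in Darnstädt et al. (2013). The bipartite graph below is of the kind used by Blum and Mitchell (1998).

**Step 1: the distributions.** Take $k=1$ and $\gamma=1$ in Lemma 5, so that $t=\rho$. Let $\tau$ be the largest power of $1/2$ not exceeding $t^{1/\alpha}$. For small $t$ we have $8\rho\le\tau\le\delta/4$, because $1<\alpha<\beta$.

Define a bipartite graph with two kinds of vertices.

- A *plate vertex* is a pair $i=(v,Z)$ with $v\in2\rho\mathbb Z$, such that $[v,v+2\rho]$ lies in the middle half of a dyadic subinterval of $[0,1/4]$ of length $\tau$.
- A *cube vertex* is a dyadic cube $R$ of side $\tau$ contained in some $[0,1/4]\times Z^\circ$.

Join $i=(v,Z)$ to $R$ if $R^\circ$ meets $U_v\times Z^\circ$. Vertices of the same kind have equal degree. The numbers of plate and cube vertices are
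$$D_1\asymp t^{-\kappa(1)},\qquad D_2\asymp t^{-d/\alpha},$$
so $D_1\le D_2$ for small $t$.

To an edge $e=(i,R)$ attach the two boxes
$$B_e^+=R^\circ\cap(U_v\times Z^\circ),\qquad B_e^-=R^\circ\cap(U_{v+\rho}\times Z^\circ).$$
All these boxes are disjoint and have volume $(\rho/8)(\tau/2)^{d-1}$. Each cube vertex has degree $\tau/(4\rho)$. Choosing one box per edge therefore gives a total volume $c_*\in(0,1)$ that depends only on $d$.

Assign independent uniform signs $s_i$ and $s_R$ to the vertices. Let $P_s$ have density one on
$$\bigcup_{e=(i,R)}B_e^{s_is_R},$$
with its remaining mass spread uniformly over $O$. Put
$$S_s=\tfrac12+A\sum_Rs_R\chi_R.$$
Since $A\le C\tau^\alpha$, this function lies in $\mathcal S$. For each plate vertex $i=(v,Z)$, set $\sigma_{v,Z}=s_i$ and $\sigma_{v+\rho,Z}=-s_i$. Set the remaining entries of $\sigma$ to one.

By Lemma 5, $g_{h_\sigma}=1/2\pm As_i$ almost everywhere on $B_e^\pm$. On the selected box $B_e^{s_is_R}$ this equals $1/2+As_R=S_s$. On $O$ both functions equal $1/2$. Hence $(P_s,S_s)$ satisfies (C0)–(C3).

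**Step 2: the involution.** A draw from $P_s$ can be generated as follows. With probability $1-c_*$, draw uniformly from $O$. Otherwise, choose an edge $e=(i,R)$ uniformly and draw uniformly from $B_e^{s_is_R}$. Let $\Xi$ record the choice of $O$ or of an edge for every sample point and for $X_0$. It is independent of $s$.

Let $\mathcal E$ be the event that $X_0$ chooses an edge $e_0$. Let $\mathcal C$ be the component containing $e_0$ in the subgraph of all chosen edges. Reverse the signs of all vertices of $\mathcal C$. This preserves $s_is_R$ on every chosen edge, and so preserves the joint law of the predictors. It reverses $S_s(X_0)-1/2$. It changes the label distribution only at the $n_\Xi$ labeled points whose edges belong to $\mathcal C$.

**Step 3: the number of informative labels.** Put $\bar n=n+N$, and suppose that $\bar n^2\le D_1D_2/2$. Then $\bar n\le D_2$.

If the edge of a labeled point belongs to $\mathcal C$, then one of its endpoints is joined to an endpoint of $e_0$ by a path, possibly empty, of edges chosen by distinct other sample points. A given sample point chooses an edge incident to a given vertex with probability at most $1/D_1$ for a plate vertex and $1/D_2$ for a cube vertex. The two kinds alternate along a path. Summing over both endpoints of $e_0$, and over path lengths $2q$ and $2q+1$, gives
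$$\mathbb E(n_\Xi\mid\mathcal E)\le n\Big(\frac1{D_1}+\frac1{D_2}+\frac{2\bar n}{D_1D_2}\Big)\sum_{q\ge0}\Big(\frac{\bar n^2}{D_1D_2}\Big)^q\le\frac{8n}{D_1}.$$

Choose the smallest $L$ for which
$$t\le c_0\min\big\{\psi_n(1),\ \bar n^{-2/\{\kappa(1)+d/\alpha\}}\big\}.$$
For small $c_0$, both $\bar n^2\le D_1D_2/2$ and $8nA^2/D_1\le1/44$ hold. Lemma 4 gives excess risk at least $c_*A/2\ge ct$. ∎

### B.5 Proof of Corollary 1

The condition on $d$ is equivalent to $\kappa(1)+d/\alpha\ge2\{2+\kappa(1)\}$. The minimum in Theorem 3 at $N=0$ is therefore $\psi_n(1)$. The condition on $N$ gives $\epsilon_0\le C\psi_n(a_-)$ in Theorem 1. Theorem 2 applies because an estimator that knows $P$ can simulate the unlabeled sample. The gap is polynomial since $a_->1$.

If $\alpha\le2$, the terms defining $a_-$ and $a_+$ coincide, which gives (i). For (ii), a term of $a_-$ with $i<k$ is at least $k$ exactly when $\beta\ge\alpha i(k-i)/(\alpha-i)$. The right side increases with $i$, so it suffices to check $i=k-1$. Then $k\le a_-\le a_+\le k$. ∎
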